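\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,enumerate}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\vep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Criteria for moderate deviations of random sums]{Necessary and sufficient conditions for moderate deviations of random sums via Lindeberg's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We use a multiplicative form of Lindeberg's replacement trick to characterize moderate deviation principles (MDPs) for random sums of i.i.d.\ variables with an independent summation index. Suppose that the summands satisfy a Lindeberg-type condition, and that the corresponding Gaussian random sums obey an MDP with a good rate function $J$ that is continuous at zero. Then the original sums obey the same MDP if and only if the summands satisfy an explicit tail bound, which is governed by the modulus of continuity of $J$. In this setting we also find the logarithmic tail asymptotics when the bound fails. Moreover, if the number of summands is large compared with the speed, we characterize the MDP with rate function $y^2/2$ without any moment assumption. The same is done for every finite, even, good rate function that grows faster than $|y|\log|y|$.
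\end{abstract}

\maketitle

\section{Introduction}

Lindeberg's proof of the Central Limit Theorem (CLT) dates from 1922 \cite{Lin}. It exchanges the terms of a sum, one after another, for Gaussian variables and keeps track of the effect on a smooth test function. One of its merits is that the condition it produces is essentially necessary. Arguments of this kind have also been applied to rare events, see \cite{Ben} for Banach spaces and \cite{Rac} for martingales. Eichelsbacher and L\"owe \cite{EL} proposed to prove moderate deviation principles in this way, with quotients of moment generating functions in place of differences, and they applied the idea to random sums. We will see that on this scale, too, the method leads to necessary and sufficient conditions, provided that the test functions are adapted to the rate function.

By a random sum we mean
$$
S_{\nu_k}=\sum_{i=1}^{\nu_k}X_i,
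$$
where the $X_i$ are independent and identically distributed (i.i.d.) and the $\N_0$-valued index $\nu_k$ is independent of them. For the weak convergence of such sums there are transfer theorems, converses to them, and necessary and sufficient conditions for a normal limit, see \cite{GK}. Our aim is to obtain counterparts of these results for moderate deviations.

Let us fix the terminology. A good rate function is a map $J:\R\to[0,\infty]$ with compact level sets. Real random variables $(Z_k)_k$ obey a large deviation principle (LDP) with speed $v_k\to\infty$ and good rate function $J$ if for every Borel set $B$
$$
-\inf_{B^\circ}J\le\liminf_{k\to\infty}\frac1{v_k}\log\P(Z_k\in B)\le\limsup_{k\to\infty}\frac1{v_k}\log\P(Z_k\in B)\le-\inf_{\overline B}J .
$$
For sums that are scaled between the CLT and the law of large numbers, the same property is called a moderate deviation principle (MDP).

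The main results of \cite{EL} concern centered summands of variance one that satisfy Cram\'er's condition $\E e^{t|X_1|}<\infty$ for some $t>0$. Let $\mu_k=\E\nu_k$, $0<\alpha<\frac12$ and $0<\gamma\le2\alpha$. If $\nu_k/\mu_k^{1+2\alpha-\gamma}$ obeys an LDP with speed $\mu_k^\gamma$ and a convex good rate function $I$, then by \cite[Theorem 3.10]{EL} the sums $S_{\nu_k}/\mu_k^{1/2+\alpha}$ obey an MDP with the same speed and rate function
\begin{equation}\label{JI}
J(y)=\inf_{s>0}\Bigl\{\frac{y^2}{2s}+I(s)\Bigr\}\quad(y\ne0),\qquad J(0)=0 .
\end{equation}
For a strongly concentrated index one obtains $J(y)=y^2/2$, see \cite[Theorem 3.4]{EL}.

The closest other work is that of Frolov \cite{Fr1,Fr2}. He derived logarithmic asymptotics for compound Cox processes, and for time-changed L\'evy processes with finite variance under one-sided Cram\'er, Linnik or power moment conditions. An approach by cumulants is described in \cite[Section 3.2]{EL}. Compound fractional Poisson processes are treated in \cite{BM}, and summands with polynomial tails in \cite{KM} and \cite{Zap}. These are sufficient conditions. Necessary and sufficient ones are known for a deterministic number of summands and regular normalizations, see Ledoux \cite{Led}, Eichelsbacher and L\"owe \cite{EL03} and Arcones \cite{Arc}. For martingales and triangular arrays we refer to \cite{Dje} and \cite{MP}. To our knowledge, no such characterization was available for random sums with a general index.

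In Section 2 we carry out the replacement trick for exponentials of arbitrary Lipschitz functions. That such test functions determine an LDP is the Laplace principle of \cite{Bry} and \cite{DE}. Section 3 contains our two main results.

The first one, Theorem \ref{main}, assumes a Lindeberg-type condition, which holds for centered summands of variance one on all moderate scales. Suppose that the sum with Gaussian summands obeys an MDP with a good rate function $J$ that is continuous at zero. Then the given sum obeys the same MDP if and only if, roughly speaking, a single summand of size $x$ costs at least
$$
\omega(x)=\sup_{y\ge0}\bigl(J(y+x)-J(y)\bigr).
$$
For $J(y)=y^2/2$ we have $\omega=\infty$ and obtain a condition of Ledoux's type, whereas $\omega(x)=\sqrt2\,x$ for geometric sums. No regularity of the tails or of the scales is needed. In both theorems of \cite{EL} one may thus drop convexity and replace Cram\'er's condition by
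$$
t^{-2\gamma/(1+2\alpha)}\log\P(|X_1|>t)\to-\infty\qquad(t\to\infty).
$$
This is also necessary if $I$ is convex and finite at some $s>0$ and $\mu_{k+1}/\mu_k$ is bounded (Theorem \ref{power}).

The second one, Theorem \ref{converse}, is a converse. Its part (b) assumes nothing about the law of the summands, and about the index only that it is large compared with the speed. It gives necessary and sufficient conditions for the MDP with a given even good rate function that is finite somewhere off zero and grows faster than $|y|\log|y|$. The case $y^2/2$ is spelled out in Theorem \ref{gauss}. In contrast to the CLT, the index need not be concentrated there: only its upper tail matters.

Finally, in Section 4 we return to the setting of the first result and compute the logarithmic tail asymptotics without the tail condition.

\section{The replacement trick for independent variables and martingales}

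Throughout, $N$ is a standard normal variable independent of everything else, and $\E[U;A]$ is the integral of $U$ over the event $A$. Let $(\xi_i)_{i\ge1}$ be adapted to a filtration $(\mathcal F_i)_{i\ge0}$, let $\E_i$ denote conditional expectation given $\mathcal F_{i-1}$, and put
$$
W_n=\xi_1+\dots+\xi_n,\qquad D_n=\{|\xi_i|\le1\text{ for all }i\le n\}.
$$
Let $r\ge1$, $|a|\le1$ and $0\le\sigma\le1$. We compare $W_n$ with a normal variable $G_n$ of mean $na/r$ and variance $n\sigma^2/r$. The drift $a$ will only be needed for the converse theorem. Suppose that $d$ is a constant such that, almost surely for all $i$,
\begin{equation}\label{defd}
\bigl|r\E_i[\xi_i;|\xi_i|\le1]-a\bigr|+\bigl|r\E_i[\xi_i^2;|\xi_i|\le1]-\sigma^2\bigr|+r\E_i\bigl[|\xi_i|^3\wedge1\bigr]+r^{-1/2}\le d .
\end{equation}

\begin{theorem}\label{replace}
For every $K>0$ there is a constant $C=C(K)$ such that the following holds if $d\le1/C$. For every $K$-Lipschitz function $\varphi:\R\to\R$ and every $n\ge0$
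\begin{equation}\label{replow}
\E\bigl[e^{\varphi(W_n)};D_n\bigr]\ge\exp\bigl(-C-Cdn/r\bigr)\,\E e^{\varphi(G_n)} .
\end{equation}
Put $\Omega(u)=\sup_w(\varphi(w+u)-\varphi(w))$. If, moreover, $\beta$ is a constant with
\begin{equation}\label{defbeta}
r\E_i\bigl[e^{\Omega(\xi_i)};|\xi_i|>1\bigr]\le\beta\quad\text{almost surely for all }i,
\end{equation}
then
\begin{equation}\label{repup}
\E e^{\varphi(W_n)}\le\exp\bigl(C+C(d+\beta)n/r\bigr)\,\E e^{\varphi(G_n)} .
\end{equation}
\end{theorem}

\begin{proof}
The constants $C_1,C_2,\dots$ depend on $K$ only. Fix a smooth probability density $\psi$ supported in $[-1,1]$ and let $F=e^\varphi*\psi$. Then
$$
e^{-K}\le Fe^{-\varphi}\le e^K,\qquad e^{-K|u|}\le\frac{F(w+u)}{F(w)}\le e^{\Omega(u)}\le e^{K|u|},
$$
and differentiating $\psi$ shows that $|F^{(l)}|\le C_1F$ for $l=1,2,3$. By Taylor's formula
\begin{equation}\label{taylor}
\Bigl|F(w+u)-F(w)-uF'(w)-\frac{u^2}2F''(w)\Bigr|\le C_1|u|^3e^{K|u|}F(w).
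\end{equation}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ normal variables with mean $a/r$ and variance $\sigma^2/r$, independent of the filtration. We have $\E[|\zeta_i|^3e^{K|\zeta_i|}]\le C_2r^{-3/2}$. By \eqref{defd} and \eqref{taylor}, both $\E_i[F(w+\xi_i);|\xi_i|\le1]$ and $\E F(w+\zeta_i)$ therefore differ from
$$
F(w)+\frac arF'(w)+\frac{\sigma^2}{2r}F''(w)
$$
by at most $C_3F(w)d/r$. Here we use regular conditional distributions, so that the bound holds for all $w$ simultaneously. Jensen's inequality gives $\E F(w+\zeta_i)\ge e^{-2K}F(w)$, and \eqref{defbeta} gives $\E_i[F(w+\xi_i);|\xi_i|>1]\le F(w)\beta/r$. Hence
\begin{align*}
\E_i[F(w+\xi_i);|\xi_i|\le1]&\ge(1-C_4d/r)\,\E F(w+\zeta_i),\\
\E_iF(w+\xi_i)&\le(1+C_4(d+\beta)/r)\,\E F(w+\zeta_i),
\end{align*}
where only the second line uses \eqref{defbeta}.

Now put $V_i=\zeta_{i+1}+\dots+\zeta_n$, condition on $\mathcal F_{i-1}$ and $V_i$, and take $w=W_{i-1}+V_i$. This yields
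\begin{align*}
\E[F(W_i+V_i);D_i]&\ge(1-C_4d/r)\,\E[F(W_{i-1}+V_{i-1});D_{i-1}],\\
\E F(W_i+V_i)&\le(1+C_4(d+\beta)/r)\,\E F(W_{i-1}+V_{i-1}).
\end{align*}
We iterate over $i=1,\dots,n$ and note that $V_0$ has the law of $G_n$. Since $1-x\ge e^{-2x}$ for $0\le x\le\frac12$, and since passing from $F$ to $e^\varphi$ costs a factor of at most $e^{2K}$, the theorem follows.
\end{proof}

From now on the $\xi_i$, the filtration, $r$ and $d$ depend on a parameter $k\to\infty$, while $a$ and $\sigma$ are fixed. We are also given a speed $v=v_k\to\infty$ and an $\N_0$-valued index $\nu=\nu_k$ independent of $(\xi_i)_i$. The subscript $k$ is often omitted. Put
\begin{equation}\label{TZY}
T_k=\frac{\nu}{rv},\qquad Z_k=\frac{W_\nu}v,\qquad Y_k=aT_k+\sigma\sqrt{T_k/v}\,N .
\end{equation}
Given $\nu=n$, the variable $Y_k$ has the law of $G_n/v$. Recall that $(T_k)_k$ is exponentially tight if $\limsup_kv^{-1}\log\P(T_k>M)\to-\infty$ as $M\to\infty$.

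\begin{lemma}\label{compare}
Suppose that \eqref{defd} holds with $d\to0$.
\begin{enumerate}[(a)]
\item For fixed $\delta,L,M>0$ and a nonempty Borel set $B$, uniformly in $n\le Mrv$,
$$
\P\bigl(\{\dist(W_n/v,B)<\delta\}\cap D_n\bigr)\ge e^{-o(v)}\,\P(G_n/v\in B)-e^{-Lv}.
$$
\item Let $(T_k)_k$ be exponentially tight, and let the functions $f_k$ be uniformly bounded and uniformly Lipschitz. Then $\E e^{vf_k(Z_k)}\ge e^{-o(v)}\E e^{vf_k(Y_k)}$. If \eqref{defbeta} holds for $\varphi(w)=vf_k(w/v)$ with $\beta\to0$, then also $\E e^{vf_k(Z_k)}\le e^{o(v)}\E e^{vf_k(Y_k)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) apply \eqref{replow} to $\varphi(w)=-Lv\min\{\dist(w/v,B)/\delta,1\}$, which is $L/\delta$-Lipschitz. For (b) let $|f_k|\le K$ and choose $M$ with $\P(T_k>M)\le e^{-(2K+1)v}$ for large $k$. The event $\{T_k>M\}$ then contributes at most the fraction $e^{-v}$ to either expectation. On its complement we condition on $\nu$ and apply Theorem \ref{replace} with $n/r\le Mv$.
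\end{proof}

\section{Random sums}

We allow the law of the summands to depend on $k$. For each $k$ let $X^{(k)},X^{(k)}_1,X^{(k)}_2,\dots$ be i.i.d.\ real random variables independent of $\nu_k$. Let $b_k>0$ and $v_k\to\infty$. We study
$$
Z_k=\frac1{b_k}\sum_{i=1}^{\nu_k}X^{(k)}_i ,
$$
and all LDPs and MDPs have speed $v_k$. With $\xi=vX^{(k)}/b$ and $\xi_i=vX_i^{(k)}/b$ this agrees with \eqref{TZY}. The first assumption is a version of Lindeberg's condition.

\begin{ass}\label{assL}
The sequence $r=r_k$ tends to infinity, and
$$
r\,\E[\xi;|\xi|\le1]\to0,\qquad r\,\E[\xi^2;|\xi|\le1]\to1,\qquad r\,\E\bigl[|\xi|^3\wedge1\bigr]\to0 .
$$
\end{ass}

This is \eqref{defd} with $a=0$, $\sigma=1$ and $d\to0$. In particular
$$
\eta_k:=r\,\P(|\xi|>1)\to0 .
$$
We speak of the \emph{standard case} if $X^{(k)}=X$ is centered with variance one, $v=o(b)$ and $r=(b/v)^2$. Then $\xi=X/\sqrt r$ and $T_k=\nu v/b^2$. Assumption \ref{assL} is automatic in this case, because each of the first three terms in \eqref{defd} is at most
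\begin{equation}\label{standard}
r\,\E\bigl[\xi^2(|\xi|\wedge1)\bigr]=\E\bigl[X^2\min\{|X|/\sqrt r,1\}\bigr]\to0 .
\end{equation}

\subsection{Gaussian summands}
We first settle the behavior of $Y_k=\sqrt{T_k/v}\,N$, the random sum with Gaussian terms. It is decided by the following property of the index, where $e^{-\infty}=0$.

\begin{ass}\label{assI}
For every $y\ne0$ the limit
$$
J(y)=-\lim_{k\to\infty}\frac1v\log\E\exp\Bigl(-\frac{vy^2}{2T_k}\Bigr)
$$
exists in $[0,\infty]$, and $J(y)\to\infty$ as $|y|\to\infty$. We put $J(0)=0$.
\end{ass}

\begin{lemma}\label{mix}
\begin{enumerate}[(a)]
\item Under Assumption \ref{assI}, $(T_k)_k$ is exponentially tight and $J$ is an even good rate function, nondecreasing and positive on $(0,\infty)$. Either $J=\infty$ off zero, or $J$ is finite and $u\mapsto J(\sqrt u)$ is concave, hence continuous, on $(0,\infty)$.
\item $(\sqrt{T_k/v}\,N)_k$ obeys an LDP with a good rate function $J$ if and only if Assumption \ref{assI} holds with this $J$.
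\item If $(T_k)_k$ obeys an LDP with a good rate function $I$, then Assumption \ref{assI} holds with $J$ given by \eqref{JI}.
\end{enumerate}
\end{lemma}

\begin{proof}
For $s>0$ and $y\ne0$ we have
\begin{equation}\label{sandwich}
\P(T_k>s)\,e^{-vy^2/(2s)}\le\E e^{-vy^2/(2T_k)}\le e^{-vy^2/(2s)}+\P(T_k>s).
\end{equation}

(a) The left inequality with $s=y^2$ gives exponential tightness. The function $\phi_k(u)=-v^{-1}\log\E e^{-vu/(2T_k)}$, $u>0$, is either identically infinite, or nonnegative, nondecreasing and, by H\"older's inequality, concave. In particular $\phi_k(u)/u$ is nonincreasing. The assertions on $J$ follow in the limit.

(b) Let Assumption \ref{assI} hold. For $y>0$ we have $\P(|Y_k|\ge y)\le2\E e^{-vy^2/(2T_k)}$. As $J$ is even and nondecreasing on $[0,\infty)$, this gives the upper bound for all closed sets. Let $0<\delta<y$. On $\{0<T_k\le M\}$ the conditional density of $Y_k$ is at least $\sqrt{v/(2\pi M)}\,e^{-vy^2/(2T_k)}$ on $(y-\delta,y)$. For large $k$ therefore
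$$
\P(|Y_k-y|<\delta)\ge\E e^{-vy^2/(2T_k)}-\P(T_k>M).
$$
Taking $M$ large gives the lower bound at $y$, and by symmetry at $-y$. At zero it holds because $Y_k\to0$ in probability.

Conversely, let the LDP hold. Since $\P(|Y_k|\ge\sqrt M)\ge\P(T_k\ge M)\P(|N|\ge\sqrt v)$, the sequence $(T_k)_k$ is exponentially tight. By Helly's theorem every subsequence has a further subsequence along which $\phi_k$ converges pointwise in $[0,\infty]$. The limit tends to infinity by the right inequality in \eqref{sandwich}, so Assumption \ref{assI} holds along this subsequence. By the first part and the uniqueness of rate functions, the limit is $u\mapsto J(\sqrt u)$.

(c) Put $g(s)=y^2/(2s)$ and let $L>0$. The function $g\wedge L$ is bounded and continuous on $[0,\infty)$, and $\E e^{-v(g(T_k)\wedge L)}$ lies between the maximum and the sum of $\E e^{-vg(T_k)}$ and $e^{-vL}$. Varadhan's lemma \cite[Theorem 4.3.1]{DZ} thus gives $\phi_k(y^2)\wedge L\to J(y)\wedge L$ with $J$ as in \eqref{JI}. Finally $J(y)\ge\min\{y^2/(2M),\inf_{s>M}I(s)\}$ for all $M>0$, so that $J(y)\to\infty$.
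\end{proof}

\subsection{When the summands may be replaced}
For a finite $J$ as in Assumption \ref{assI} and $x>0$ let
$$
\omega(x)=\sup_{|y-z|\le x}\bigl(J(y)-J(z)\bigr)=\sup_{y\ge0}\bigl(J(y+x)-J(y)\bigr)\in(0,\infty]
$$
be its modulus of continuity. If $J=\infty$ off zero, put $\omega\equiv\infty$. In both cases $\omega$ is nondecreasing, subadditive and lower semicontinuous on $(0,\infty)$, and $\omega\ge J$ there. For $K>0$ write
$$
\omega_K(x)=\min\{\omega(x),Kx,K\}.
$$
Our tail condition requires that for all $K>0$ and $0<c<1$, and all sufficiently large $k$,
\begin{equation}\label{Tw}
r\,\P\bigl(|X^{(k)}|>xb\bigr)\le\exp\bigl(-c\,v\,\omega_K(x)\bigr)\qquad\text{for all }x\ge1/v. \tag{T$_\omega$}
\end{equation}
Its strongest form belongs to $\omega\equiv\infty$. It says that for all $K>0$ and all sufficiently large $k$
\begin{equation}\label{Tinf}
r\,\P\bigl(|X^{(k)}|>xb\bigr)\le e^{-Kvx}\qquad\text{for }1/v\le x\le1. \tag{T$_\infty$}
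\end{equation}
We can now state the first main result.

\begin{theorem}\label{main}
Let Assumption \ref{assL} be satisfied.
\begin{enumerate}[(a)]
\item If Assumption \ref{assI} and \eqref{Tw} hold, then $(Z_k)_k$ obeys an MDP with speed $v_k$ and rate function $J$.
\item If Assumption \ref{assI} holds, $J$ is continuous at zero and $(Z_k)_k$ obeys an MDP with speed $v_k$ and rate function $J$, then \eqref{Tw} holds.
\item If \eqref{Tinf} holds, then $(Z_k)_k$ obeys an MDP with speed $v_k$ and a good rate function $J$ if and only if Assumption \ref{assI} holds with this $J$.
\end{enumerate}
\end{theorem}

\begin{remark}
The modulus of continuity appears because the sum can reach the level $y+x$ by a Gaussian excursion to $y$ together with one summand of size $xb$. If this summand costs less than $J(y+x)-J(y)$ for some $y$, the rate function changes. The uniformity in \eqref{Tw} for small $x$ takes care of many summands of intermediate size. We make no claim of necessity in (b) if $J$ has a jump at zero.
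\end{remark}

We prepare the proof by three lemmas. The first one is an integrated form of the tail condition.

\begin{lemma}\label{integrated}
Suppose that $\eta_k\to0$. Then \eqref{Tw}, with $\omega\equiv\infty$ allowed, holds if and only if
$$
r\,\E\bigl[\exp\bigl(cv\,\omega_K(|\xi|/v)\bigr);|\xi|>1\bigr]\to0\qquad\text{for all }K>0,\ 0<c<1 .
$$
\end{lemma}

\begin{proof}
The ``if'' part is Markov's inequality. For the converse let $c<c'<1$ and $V=v\omega_K(|\xi|/v)$. The set $\{x>1/v:v\omega_K(x)>t\}$ is empty or an open half-line. Letting $x$ decrease to its endpoint in \eqref{Tw}, we obtain for large $k$
$$
r\,\P(V>t,|\xi|>1)\le\min\{\eta_k,e^{-c't}\}\qquad\text{for all }t\ge0.
$$
The expression in the lemma is therefore at most $\eta_k+\int_0^\infty ce^{ct}\min\{\eta_k,e^{-c't}\}\,dt$, which tends to zero by dominated convergence.
\end{proof}

The second lemma inserts large summands into a Gaussian excursion.

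\begin{lemma}\label{jumps}
Let Assumptions \ref{assL} and \ref{assI} hold with a finite $J$, and fix $y>0$. Let the integer $j\ge0$ and the numbers $u_1,\dots,u_j>1$ depend on $k$, with $j=o(v)$. Then
$$
\P\Bigl(W_\nu\ge yv+\sum_{i=1}^ju_i\Bigr)\ge e^{-v(J(y)+o(1))}\prod_{i=1}^j\bigl(r\,\P(\xi\ge u_i)\bigr).
$$
\end{lemma}

\begin{proof}
Denote the product by $\Pi$. Fix $\delta>0$, put $y'=y+2\delta$ and take $L>J(y')$. Choose $M>1$ such that $My'^2/2\ge L$ and $\P(T_k>M)\le e^{-Lv}$ for large $k$.

Let $n=srv$ be an integer with $1/M\le s\le M$. For a $j$-element subset of $\{1,\dots,n\}$ consider the following event: the summands with indices in the subset, taken in their natural order, are at least $u_1,\dots,u_j$, while the others are bounded by one in modulus and add up to more than $yv$. These events are disjoint. For large $k$ their number is at least $r^j$, because $\binom nj\ge(n/j)^j$ for $j\ge1$ and $j=o(v)$. Hence
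$$
\P\Bigl(W_n\ge yv+\sum_iu_i\Bigr)\ge\Pi\cdot\P\bigl(\{W_{n-j}>yv\}\cap D_{n-j}\bigr).
$$
The variance of $G_{n-j}$ is $sv(1+o(1))$, uniformly in $s$. Thus $\P(G_{n-j}\ge(y+\delta)v)\ge e^{-vy'^2/(2s)}$ for large $k$ and all these $s$. By Lemma \ref{compare}(a) with $B=[y+\delta,\infty)$, the last probability in the display is at least $e^{-o(v)}e^{-vy'^2/(2s)}-e^{-Lv}$. Averaging over $\nu$, we find that the probability in the lemma is at least
$$
\Pi\cdot\Bigl(e^{-o(v)}\bigl(\E e^{-vy'^2/(2T_k)}-2e^{-Lv}\bigr)-e^{-Lv}\Bigr)=\Pi\cdot e^{-v(J(y')+o(1))}.
$$
It remains to let $\delta\to0$ and to use the continuity of $J$ at $y$.
\end{proof}

For the third lemma we need Montgomery-Smith's inequality (\cite{MS}, see also \cite[Theorem 1.1.5]{dlPG}). It states that for arbitrary i.i.d.\ summands and $t>0$
\begin{equation}\label{MS}
\P\bigl(\max_{i\le n}|W_i|>t\bigr)\le9\,\P(|W_n|>t/30).
\end{equation}
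Conditioning on $\nu$ we deduce that for all $n\ge1$
\begin{equation}\label{MSnu}
\P(\nu\ge n)\,\P(|W_n|>t)\le9\,\P(|W_\nu|>t/30).
\end{equation}
We also use the Laplace principle \cite[Theorem 1.2.1 and Corollary 1.2.5]{DE}: a sequence $(U_k)_k$ obeys an LDP with a good rate function $J$ if and only if $v^{-1}\log\E e^{vf(U_k)}\to\sup(f-J)$ for all bounded Lipschitz functions $f$.

\begin{lemma}\label{transfer}
Suppose that \eqref{defd} holds with $d\to0$ and $|a|+\sigma^2=1$, and that \eqref{Tinf} holds. If $(Z_k)_k$ obeys an MDP with a good rate function $J$, then so does the sequence $(Y_k)_k$ from \eqref{TZY}.
\end{lemma}

\begin{proof}
Let $M\ge1$ and $n=\lceil Mrv\rceil$. The mean of $G_n/v$ has modulus at least $|a|M$, and its variance is at least $\sigma^2M/v$. Since $|a|\ge\frac12$ or $\sigma^2\ge\frac12$,
$$
\P\bigl(|G_n|/v\ge\sqrt M/2\bigr)\ge\P\bigl(N\ge\sqrt{v/2}\bigr)=e^{-v/4+o(v)}.
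$$
Lemma \ref{compare}(a) gives $\P(|W_n|>v\sqrt M/4)\ge e^{-v}$ for large $k$. By \eqref{MSnu},
$$
\P(T_k\ge M)\le9e^v\,\P\bigl(|Z_k|>\sqrt M/120\bigr),
$$
so $(T_k)_k$ is exponentially tight. A bounded Lipschitz function $f$ satisfies $|f(y+x)-f(y)|\le\frac12\min\{K|x|,K\}$ for some $K$. Lemmas \ref{integrated} and \ref{compare}(b) thus show that $\E e^{vf(Z_k)}=e^{o(v)}\E e^{vf(Y_k)}$, and the Laplace principle completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By Lemma \ref{mix}, $(T_k)_k$ is exponentially tight and $(Y_k)_k$ obeys an LDP with rate function $J$. Let $J(y)<L<\infty$, $\delta>0$ and $f(z)=-L\min\{|z-y|/\delta,1\}$. Lemma \ref{compare}(b) and the Laplace principle give
$$
\P(|Z_k-y|<\delta)+e^{-Lv}\ge\E e^{vf(Z_k)}\ge e^{-v(J(y)+o(1))},
$$
which proves the lower bound.

For the upper bound we build the test function from $J$ itself. For $K>0$ and $0<c<1$ let
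\begin{equation}\label{JK}
J_K(y)=\inf_{t\in\R}\bigl(J(y+t)+K|t|\bigr),\qquad f=c\min\{J_K,K\}.
\end{equation}
The function $J_K$ is $K$-Lipschitz, $0\le J_K\le J$, and its modulus of continuity is at most $\omega$. Hence $|f(y+x)-f(y)|\le c\,\omega_K(|x|)$ for $x\ne0$. By Lemma \ref{integrated}, \eqref{defbeta} holds for $\varphi(w)=vf(w/v)$ with $\beta\to0$. Since $f\le J$, we obtain
$$
\E e^{vf(Z_k)}\le e^{o(v)}\,\E e^{vf(Y_k)}\le e^{o(v)}.
$$
If $0<\delta<y\le|z|$, then $J_K(z)\ge\min\{J(y-\delta),K\delta\}$. Markov's inequality yields
$$
\limsup_{k\to\infty}\frac1v\log\P(|Z_k|\ge y)\le-c\min\{J(y-\delta),K\delta,K\}.
$$
Letting $K\to\infty$, $c\to1$ and $\delta\to0$, we get the bound $-J(y)$. As in Lemma \ref{mix}, this suffices for all closed sets.

(b) Now $J$ is finite and continuous. We first check that $\omega_K$ is continuous on $(0,\infty)$. By subadditivity $\omega$ is either identically infinite, and then there is nothing to prove, or finite. In the latter case the concavity of $J(\sqrt{\cdot}\,)$ gives, for $y\ge2$ and $0<h\le1$,
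$$
J(y+h)-J(y)\le\frac{2yh+h^2}{2y-1}\bigl(J(y)-J(y-1)\bigr)\le2\omega(1)h .
$$
So $J$ is uniformly continuous, $\omega(0+)=0$, and $\omega$ is continuous by subadditivity.

Suppose that \eqref{Tw} fails. Then there are $K>0$, $0<c<1$ and, along a subsequence, numbers $x_k\ge1/v$ with
$$
r\,\P(|\xi|>x_kv)>\exp\bigl(-cv\,\omega_K(x_k)\bigr).
$$
Since $\omega\ge J$, we have $\omega_K=K$ on some half-line $[R,\infty)$. Replacing $x_k$ by $x_k\wedge R$ and passing to a further subsequence, we may assume that $x_k\to x\in[0,\infty)$. The numbers $u=x_kv$ tend to infinity, because $e^{-Ku}\le\eta_k$. Our hypotheses are invariant under a change of sign of the summands, so we may also assume that
$$
r\,\P(\xi\ge u)\ge\tfrac12\exp\bigl(-cv\,\omega_K(x_k)\bigr).
$$
We claim that there are $z>0$, a finite $\kappa<\omega(z)$ and integers $j=o(v)$ such that
\begin{equation}\label{cheap}
jx_k\to z\qquad\text{and}\qquad\bigl(r\,\P(\xi\ge u)\bigr)^j\ge e^{-v(\kappa+o(1))}.
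\end{equation}
If $x>0$, take $j=1$, $z=x$ and $\kappa=c\,\omega_K(x)$. If $x=0$, put $\lambda=\min\{K,\sup_{t>0}\omega(t)/t\}$. Then $0<\lambda<\infty$ and $\omega_K(x_k)\le\lambda x_k$. Choose $z$ with $\omega(z)>c\lambda z$, and take $\kappa=c\lambda z$ and $j=\lceil z/x_k\rceil=\lceil zv/u\rceil$. This proves the claim.

By \eqref{cheap} and Lemma \ref{jumps}, $\P(Z_k\ge y+z-\delta)\ge e^{-v(J(y)+\kappa+o(1))}$ along the subsequence, for all $y>0$ and $0<\delta<z$. The upper bound of the MDP and the continuity of $J$ now give $J(y+z)\le J(y)+\kappa$ for all $y\ge0$. This means that $\omega(z)\le\kappa$, a contradiction.

(c) Since \eqref{Tinf} implies \eqref{Tw} for every $\omega$, the ``if'' part follows from (a). The ``only if'' part follows from Lemma \ref{transfer} with $a=0$, $\sigma=1$, and Lemma \ref{mix}(b).
\end{proof}

Part (a) used the independence of the summands only to verify \eqref{defd} and \eqref{defbeta}. It therefore carries over to martingales with unbounded differences.

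\begin{theorem}\label{mart}
Let $(X_i)_i$ be martingale differences with $\E[X_i^2\,|\,\mathcal F_{i-1}]=1$ and $\P(|X_i|>t\,|\,\mathcal F_{i-1})\le\P(|X|>t)$ almost surely for all $i$ and $t$, where $\E X^2<\infty$. Let $v\to\infty$, $v=o(b)$ and $r=(b/v)^2$. Suppose that $\nu_k$ is independent of $(X_i)_i$ and satisfies Assumption \ref{assI}, and that $X$ satisfies \eqref{Tw}. Then $b_k^{-1}\sum_{i=1}^{\nu_k}X_i$ obeys an MDP with speed $v_k$ and rate function $J$.
\end{theorem}

\begin{proof}
Put $\xi_i=X_i/\sqrt r$. Each of the first three terms of \eqref{defd}, with $a=0$ and $\sigma=1$, is at most $r\E_i[\xi_i^2(|\xi_i|\wedge1)]$. This integrand and the one in Lemma \ref{integrated} are nondecreasing functions of $|\xi_i|$. By domination, \eqref{standard} gives $d\to0$, and Lemma \ref{integrated} applied to $X$ gives $\beta\to0$ for the test function \eqref{JK}. The proof of Theorem \ref{main}(a) now applies unchanged.
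\end{proof}

On the scales of \cite{EL} the criterion takes a simple form.

\begin{theorem}\label{power}
Let $X^{(k)}=X$ be centered with variance one. Let $\mu_k\to\infty$, $0<\alpha<\frac12$, $0<\gamma\le2\alpha$ and $\rho=2\gamma/(1+2\alpha)$. Suppose that $\nu_k/\mu_k^{1+2\alpha-\gamma}$ obeys an LDP with speed $\mu_k^\gamma$ and a good rate function $I$. If
\begin{equation}\label{linnik}
\lim_{t\to\infty}t^{-\rho}\log\P(|X|>t)=-\infty,
\end{equation}
then $S_{\nu_k}/\mu_k^{1/2+\alpha}$ obeys an MDP with speed $\mu_k^\gamma$ and rate function \eqref{JI}. Conversely, this MDP implies \eqref{linnik}, provided that $I$ is convex and finite at some $s>0$ and that $\mu_{k+1}/\mu_k$ is bounded.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.10]{EL}. It also contains \cite[Theorem 3.4]{EL}: the assumption made there yields the LDP with $\gamma=2\alpha$, $I(1)=0$ and $I=\infty$ elsewhere.
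\end{remark}

\begin{proof}
We are in the standard case with $b=\mu_k^{1/2+\alpha}$, $v=b^\rho$, $\rho<1$ and $T_k=\nu_k/\mu_k^{1+2\alpha-\gamma}$. Assumption \ref{assI} holds by Lemma \ref{mix}(c). If $1/v\le x\le1$, then $t=xb\ge\sqrt r\to\infty$. So \eqref{linnik} gives, for every $K$ and large $k$,
$$
r\,\P(|X|>t)\le t^2\,\P(|X|>t)\le e^{-Kt^\rho}=e^{-Kvx^\rho}\le e^{-Kvx}.
$$
This is \eqref{Tinf}, and Theorem \ref{main}(a) applies.

For the converse, note that $I$ has a zero in $[0,\infty)$. By convexity and finiteness at a positive point, $J(0+)=\inf_{s>0}I(s)=0$, so \eqref{Tw} holds by Theorem \ref{main}(b). Convexity and goodness also give $I(s)\ge c_1s-c_2$ with $c_1>0$, whence $J(x)\ge\sqrt{2c_1}\,x-c_2$. Fix $x\ge1$ and use \eqref{Tw} with $c=\frac12$ and $K=J(x)$. This yields $\P(|X|>xb_k)\le\exp(-b_k^\rho J(x)/2)$ for large $k$. Let $Q=\sup_kb_{k+1}/b_k$, and for large $t$ let $k$ be the last index with $xb_k\le t$. Then $b_k\ge t/(Qx)$, and therefore
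$$
\limsup_{t\to\infty}t^{-\rho}\log\P(|X|>t)\le-\frac{J(x)}{2(Qx)^\rho}.
$$
The right hand side tends to $-\infty$ as $x\to\infty$.
\end{proof}

\begin{example}\label{geom}
Let $\nu_k$ be geometrically distributed with parameter $p=p_k\to0$, let $v\to\infty$ be arbitrary and $r=1/p$. Then $\P(T_k>s)=e^{-v(s+o(1))}$ for $s\ge0$, so that $I(s)=s$, $J(y)=\sqrt2\,|y|$ and $\omega(x)=\sqrt2\,x$. For centered summands of variance one Theorem \ref{main} says the following. The sequence $\sqrt p\,S_{\nu_k}/v$ obeys an MDP with speed $v$ and rate function $\sqrt2\,|y|$ if and only if, for all $0<c<\sqrt2$ and $R>0$ and all large $k$,
$$
\P\bigl(\sqrt p\,|X|>u\bigr)\le p\,e^{-cu}\qquad\text{for }1\le u\le Rv .
$$
The exact value of $\omega$ does matter in Theorem \ref{main}. With the same index, let $\xi$ be symmetric, with $|\xi|=v$ with probability $pe^{-\lambda v}$ and $|\xi|=\sqrt p$ otherwise, where $\lambda>0$. Then Assumption \ref{assL} holds and \eqref{Tinf} fails, while the MDP with rate function $\sqrt2\,|y|$ holds exactly for $\lambda\ge\sqrt2$.
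\end{example}

\subsection{A converse without moment assumptions}
In Theorem \ref{main} a condition on the index was used to derive the condition on the summands, and vice versa. If $J$ grows fast enough, the MDP forces both, and even Assumption \ref{assL}. All we ask in advance is that the scale is a moderate one, in the sense that
\begin{equation}\label{many}
\lim_{k\to\infty}\frac1v\log\P(\nu_k\ge Mv)=0\qquad\text{for every }M>0 .
\end{equation}
This holds, for instance, if $\nu_k/v_k\to\infty$ in probability.

\begin{theorem}\label{converse}
Assume \eqref{many}, and let $J$ be a good rate function that is finite at some $y_0\ne0$.
\begin{enumerate}[(a)]
\item Let Assumption \ref{assL} hold and let $J(y)/|y|\to\infty$ as $|y|\to\infty$. Then $(Z_k)_k$ obeys an MDP with speed $v_k$ and rate function $J$ if and only if \eqref{Tinf} holds and Assumption \ref{assI} holds with this $J$.
\item Let the laws of the $X^{(k)}$ be arbitrary, let $J$ be even and let $J(y)/(y\log y)\to\infty$ as $y\to\infty$. Then $(Z_k)_k$ obeys an MDP with speed $v_k$ and rate function $J$ if and only if there is a sequence $(r_k)_k$ for which Assumption \ref{assL} and \eqref{Tinf} hold and Assumption \ref{assI} holds with this $J$.
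\end{enumerate}
\end{theorem}

\begin{remark}
Both assertions fail at the critical order of growth. For (a) this is shown by Example \ref{geom}. For (b) let $b_k=v_k=k$ and $\nu_k=k^2$, and let $X^{(k)}$ be the difference of two independent Poisson variables with mean $1/(2k)$. By Cram\'er's theorem the rate function is the Legendre transform of $\cosh t-1$, which is asymptotic to $|y|\log|y|$. Assumption \ref{assL} fails for every $(r_k)_k$, since $\xi$ is integer valued. The same threshold is familiar from the tails of infinitely divisible laws, see \cite[Section 26]{Sato}. Nor can \eqref{many} be dropped in (b): take $\nu_k=1$ and $\xi=\sqrt v\,N$.
\end{remark}

\begin{proof}
The ``if'' parts are contained in Theorem \ref{main}(c). Assume the MDP. By Theorem \ref{main}(c) again, it suffices to establish \eqref{Tinf} and, in case (b), Assumption \ref{assL}. Put
$$
m=\E[\xi;|\xi|\le1],\quad q=\E[\xi^2;|\xi|\le1],\quad\theta=|m|+q,\quad A(K,\vep)=\E\bigl[e^{K(|\xi|\wedge v)};|\xi|>\vep\bigr].
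$$
In case (b) let $\vep_k$ be an arbitrary constant in $(0,1]$. In case (a) let $\vep_k=\min\{v,\sqrt{\log(1/\eta_k)}\}$, which tends to infinity. In that case $\theta\sim1/r$ and $e^{K\vep_k}\eta_k\to0$. So in both cases
\begin{equation}\label{Aone}
A(K,1)\le A(K,\vep_k)+o(1)\,\theta\qquad\text{for every }K>0,
\end{equation}
and $\vep_0\le\vep_k\le v$ for some $\vep_0>0$ and all large $k$.

Call a sequence of numbers $c_k\ge0$ \emph{negligible} if $v^{-1}\log\P(\nu c_k\ge\delta v)\to-\infty$ for every $\delta>0$. Sums and constant multiples of negligible sequences are negligible, and so are smaller nonnegative sequences.

\smallskip
\emph{Step 1: $A=A(K,\vep_k)$ is negligible for every $K>0$.}
Fix $\delta>0$. We only need to consider those $k$ with $A>0$. Let $u$ run through the points $\vep_k,\vep_k+1,\dots$ that do not exceed $v$. Then $A\le\sum_ue^{K(u+1)}\P(|\xi|>u)$ and $\sum_ue^{-(u+1)}<1$. Hence there is $u\in[\vep_k,v]$ with
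$$
p:=\P(|\xi|>u)\ge A\,e^{-(K+1)(u+1)}.
$$
Fix $z\ge1$ and put
$$
j=\lceil zv/u\rceil\le\frac{2zv}u,\qquad n=\max\{j,\lceil\delta v/A\rceil\},\qquad\ell=\lfloor n/j\rfloor\ge\frac n{2j}.
$$
Then $\ell p\ge\frac{\delta u}{4z}e^{-(K+1)(u+1)}$. If one of $|\xi_1|,\dots,|\xi_\ell|$ exceeds $u$, then $\max_{i\le\ell}|W_i|>u/2$. By \eqref{MS},
$$
\P(|W_\ell|>u/60)\ge\tfrac19\bigl(1-e^{-\ell p}\bigr)\ge\tfrac1{18}\min\{1,\ell p\}.
$$
Thus one of the two events $\{\pm W_\ell>u/60\}$ has probability at least $\frac1{36}\min\{1,\ell p\}\ge e^{-Cu}/z$, where $C>0$ depends only on $K$, $\delta$ and $\vep_0$. Using $j$ independent blocks of length $\ell$, we get
$$
\P\bigl(|W_{j\ell}|>zv/60\bigr)\ge\bigl(e^{-Cu}/z\bigr)^j\ge\exp\Bigl(-2zv\Bigl(C+\frac{\log z}{\vep_k}\Bigr)\Bigr).
$$
Moreover, by \eqref{many} and $j\le2zv/\vep_0$,
$$
\P(\nu\ge j\ell)\ge\P(\nu\ge n)=\min\{\P(\nu\ge j),\P(\nu A\ge\delta v)\}\ge e^{-o(v)}\,\P(\nu A\ge\delta v).
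$$
We insert both bounds into \eqref{MSnu} and use the upper bound of the MDP:
$$
\limsup_{k\to\infty}\frac1v\log\P(\nu A\ge\delta v)\le-\inf_{|y|\ge z/1800}J(y)+2Cz+2z\log z\,\limsup_{k\to\infty}\frac1{\vep_k}.
$$
In case (a) the last term vanishes. In both cases the growth of $J$ makes the right hand side tend to $-\infty$ as $z\to\infty$.

\smallskip
\emph{Step 2: $\theta>0$ for large $k$, and $A(K,\vep_k)/\theta\to0$ for every $K>0$.}
Otherwise $\theta=O(A(K_0,\vep_k))$ along a subsequence, for some $K_0$. Along it $\theta$ is negligible. By Step 1 and \eqref{Aone}, so is
$$
B=K|m|+K^2e^Kq+A(K,1)
$$
for every $K$. The truncated variable $\bar\xi=\xi\mathbf 1_{\{|\xi|\le v\}}$ satisfies $\E e^{\pm K\bar\xi}\le1+B$, and $\P(|\xi|>v)\le Be^{-Kv}$. If $nB\le v$, the exponential Markov inequality therefore gives
$$
\P(|W_n|\ge yv)\le ve^{-Kv}+2e^{-(Ky-1)v}\qquad(y>0).
$$
As $B$ is negligible and $K$ is arbitrary, $v^{-1}\log\P(|Z_k|\ge|y_0|/2)\to-\infty$ along the subsequence. This contradicts $J(y_0)<\infty$.

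In case (a), Step 2 and \eqref{Aone} give $rA(K,1)\to0$ for all $K$. By Markov's inequality \eqref{Tinf} holds, and (a) is proved.

\smallskip
\emph{Step 3: the end of the proof of (b).}
By \eqref{many} a negligible sequence tends to zero. Hence Step 1 shows that $\xi\to0$ in probability, so $\theta\to0$ and $r:=1/\theta\to\infty$. By Step 2, $rA(K,\vep)\to0$ for all $K>0$ and $0<\vep\le1$. This gives \eqref{Tinf}. It also gives
$$
r\,\E\bigl[|\xi|^3\wedge1\bigr]\le\vep\,rq+r\,\P(|\xi|>\vep)\le\vep+o(1)
$$
for every such $\vep$, which is the third limit in Assumption \ref{assL}.

Pass to any subsequence along which $rm\to a$ and $rq\to\sigma^2$. Then $|a|+\sigma^2=1$. By Lemma \ref{transfer}, $Y_k=aT_k+\sigma\sqrt{T_k/v}\,N$ obeys an LDP with rate function $J$ along this subsequence. If $\sigma=0$, then $J$ is infinite on one of the two open half-lines, which contradicts $J(y_0)=J(-y_0)<\infty$. So $\sigma>0$. Given $T_k=s>0$, the density $g$ of $Y_k$ satisfies $g(y)=e^{2avy/\sigma^2}g(-y)$, and the factor does not depend on $s$. Comparing small intervals around $y_0$ and $-y_0$, we obtain
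$$
J(-y_0)-J(y_0)=2ay_0/\sigma^2 .
$$
Since $J$ is even, $a=0$ and $\sigma=1$. Thus $rm\to0$ and $rq\to1$ along the whole sequence, and Assumption \ref{assL} holds.
\end{proof}

\subsection{The Gaussian case}
We arrive at the analogue, for moderate deviations, of the criterion for asymptotic normality of random sums in \cite[Theorem 3.3.3]{GK}.

\begin{theorem}\label{gauss}
Assume \eqref{many} and let the laws of the $X^{(k)}$ be arbitrary. Then $(Z_k)_k$ obeys an MDP with speed $v_k$ and rate function $y^2/2$ if and only if, for some sequence $(r_k)_k$, Assumption \ref{assL} and \eqref{Tinf} hold and
\begin{equation}\label{edge}
\lim_{k\to\infty}\frac1{v_k}\log\P(\nu_k>s\,r_kv_k)=\begin{cases}0,&0<s<1,\\-\infty,&s>1.\end{cases}
\end{equation}
In the standard case this MDP is equivalent to \eqref{Tinf} and \eqref{edge} with $r_k=(b_k/v_k)^2$.
\end{theorem}

\begin{proof}
By Theorem \ref{converse} it is enough to show that \eqref{edge} is equivalent to Assumption \ref{assI} with $J(y)=y^2/2$. If \eqref{edge} holds, let $s\uparrow1$ on the left and $s\downarrow1$ on the right of \eqref{sandwich}.

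Conversely, let $J(y)=y^2/2$. For $s>1$ the left inequality in \eqref{sandwich} gives
$$
\limsup_{k\to\infty}\frac1v\log\P(T_k>s)\le-\frac{y^2}2\Bigl(1-\frac1s\Bigr),
$$
and we let $y\to\infty$. For $s<1$ we have $y^2/(2s)>y^2/2$, so the right inequality gives $\liminf_kv^{-1}\log\P(T_k>s)\ge-y^2/2$, and we let $y\to0$.
\end{proof}

\begin{example}
Let $\nu_k$ be uniformly distributed on $\{1,\dots,k\}$ and let $X$ be bounded and centered with variance one. For $v\to\infty$ with $v=o(k)$, put $b=\sqrt{kv}$. Then $rv=k$, and \eqref{many}, \eqref{Tinf} and \eqref{edge} hold. Hence $S_{\nu_k}/\sqrt{kv}$ obeys an MDP with rate function $y^2/2$. On the other hand, $S_{\nu_k}/\sqrt k$ converges in law to $\sqrt U\,N$ with $U$ uniform on $[0,1]$, which is not normal. The variance seen by the MDP is the upper edge of the index rather than its mean.
\end{example}

\section{Deviations caused by large summands}

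It remains to see what happens if \eqref{Tw} fails. The replacement trick answers this question as well, if the test function is allowed to depend on $k$. Define the cost of one large summand by
$$
h_k(x)=-\frac1v\log\Bigl(r\,\P\bigl(X^{(k)}\ge xb\bigr)\Bigr),\qquad x>1/v,
$$
and for $y\in\R$ put
$$
R_k(y)=\inf\Bigl\{J(z)+\sum_{i=1}^jh_k(x_i):\ j\ge0,\ z\ge0,\ x_i>1/v,\ z+\sum_{i=1}^jx_i\ge y\Bigr\}.
$$

\begin{theorem}\label{general}
Let Assumptions \ref{assL} and \ref{assI} hold, and let $J$ be continuous at zero. Then for every $y>0$
$$
\lim_{k\to\infty}\Bigl(\frac1{v_k}\log\P(Z_k\ge y)+R_k(y)\Bigr)=0 .
$$
\end{theorem}

\begin{proof}
We have $vh_k\ge\log(1/\eta_k)\to\infty$. For large $k$ the function $R_k$ is thus nonnegative. It is also nondecreasing, $R_k\le J$, and $R_k(w+x)\le R_k(w)+h_k(x)$ for $w\in\R$ and $x>1/v$. In the infimum defining $R_k(w)$ for $w>0$ we may assume $z\le w$. Increasing $z$ by $\delta\in(0,y)$ shows that
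$$
R_k(y)\le R_k(y-\delta)+\tau(\delta),\qquad\text{where }\tau(\delta)=\sup_{0\le z\le y}\bigl(J(z+\delta)-J(z)\bigr),
$$
and $\tau(\delta)\to0$ as $\delta\to0$.

For the lower bound choose $z=z_k\in[0,y]$ and $x_1,\dots,x_j$ that attain $R_k(y)$ up to $1/v$. Then $j\le(vJ(y)+1)/\log(1/\eta_k)=o(v)$. It suffices to argue along subsequences on which $z_k$ converges, say to $z_*$. Lemma \ref{jumps}, applied at the level $z_*+\delta$ with $u_i=x_iv$, gives
$$
\frac1v\log\P(Z_k\ge y)\ge-J(z_*+\delta)-\sum_{i=1}^jh_k(x_i)+o(1)\ge-R_k(y)-\tau(\delta)+o(1).
$$

For the upper bound let $0<c<1$ and $K\min\{1,\delta\}\ge J(y)$, and put
$$
f_k(w)=c\min\Bigl\{K,\ \inf_{t\in\R}\bigl(R_k(w+t)+K|t|\bigr)\Bigr\}.
$$
These functions are $K$-Lipschitz and nondecreasing, take values in $[0,K]$, and satisfy $f_k(w+x)-f_k(w)\le c\,h_k(x)$ for $x>1/v$. Write $\pi(u)=r\,\P(\xi\ge u)$. For $\varphi(w)=vf_k(w/v)$ we then have $e^{\Omega(u)}\le1$ if $u<0$ and $e^{\Omega(u)}\le\pi(u)^{-c}$ if $u>1$. Since $r\,\P(\xi>1,\pi(\xi)\le t)\le\min\{\eta_k,t\}$ for $t\ge0$,
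$$
r\,\E\bigl[e^{\Omega(\xi)};|\xi|>1\bigr]\le\eta_k+\int_0^\infty\min\{\eta_k,s^{-1/c}\}\,ds=\eta_k+\frac{\eta_k^{1-c}}{1-c}\to0 .
$$
So Lemma \ref{compare}(b) applies. Moreover $f_k\le\min\{K,J_K\}\le J$ with $J_K$ from \eqref{JK}. The Laplace principle for the fixed function $\min\{K,J_K\}$ now gives
$$
\E e^{vf_k(Z_k)}\le e^{o(v)}\,\E e^{vf_k(Y_k)}\le e^{o(v)}.
$$
Finally $f_k(y)\ge c\min\{K,K\delta,R_k(y-\delta)\}=cR_k(y-\delta)$, and Markov's inequality yields
$$
\frac1v\log\P(Z_k\ge y)\le-c\bigl(R_k(y)-\tau(\delta)\bigr)+o(1).
$$
As $R_k(y)\le J(y)<\infty$, the theorem follows by letting $c\to1$ and $\delta\to0$.
\end{proof}

\begin{example}
In the standard case suppose that $\log\P(X\ge t)\sim-\lambda t^\rho$ with $\lambda>0$ and $0<\rho<1$, and take the critical speed $v=b^\rho$. For $x>1/v$ we have $\log r\le2\log(xb)$, so that $h_k(x)=(\lambda+o(1))x^\rho$ uniformly in $x$. Since $x^\rho$ is subadditive, every index as in Theorem \ref{general} satisfies
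$$
\lim_{k\to\infty}\frac1v\log\P(S_{\nu_k}\ge yb)=-\min_{0\le x\le y}\bigl\{J(y-x)+\lambda x^\rho\bigr\},\qquad y>0 .
$$
For a deterministic index this is the transition studied by Nagaev \cite{Nag} and put into this form by Brosset, Klein, Lagnoux and Petit \cite{BKLP}. For the geometric index of Example \ref{geom}, with $b=p^{-1/2-\alpha}$, $v=p^{-\alpha}$ and $\rho=2\alpha/(1+2\alpha)$, the expression in braces is concave in $x$. The rate is then $\min\{\sqrt2\,y,\lambda y^\rho\}$. It agrees with that of the Laplace distribution up to $y=(\lambda/\sqrt2)^{1/(1-\rho)}$, and with that of a single large summand beyond this point.
\end{example}

\end{document}
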